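\documentclass[a4paper,12pt]{article}

\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\Ast}{A^{\mathrm{st}}}
\newcommand{\tAst}{\tilde A^{\mathrm{st}}}
\newcommand{\teta}{\tilde\eta}
\newcommand{\Leta}{\mathcal L_\eta}
\newcommand{\Rat}{\mathcal R}
\newcommand{\bx}{\mathbf x}
\newcommand{\ba}{\mathbf a}
\newcommand{\bc}{\mathbf c}
\newcommand{\bv}{\mathbf v}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\diver}{\nabla\cdot}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
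\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{\textbf{Identifiability of Urban Crime Dynamics from One Trajectory and from the Crime Rate Alone}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The burglary model of Short et al.\ couples the attractiveness $A$ of the
environment to the density $\rho$ of criminals. It contains three unknown
functions of position: a diffusivity, a static attractiveness, and a source
of criminals. Hao, Quaini, and Zhong proved that observations of both $A$
and $\rho$ determine these functions if four snapshots satisfy a pointwise
rank condition. For parameters that are smooth inside the domain, we improve
this theorem in two directions. First, we remove the rank condition and
characterize the trajectories that determine the parameters, even among
bounded measurable diffusivities. If the sum of the two forcing terms has
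nonzero gradient almost everywhere, every trajectory other than a steady
state does so. If the forcing terms are real analytic, the only exceptions
are the steady states and the spatially homogeneous solutions. Second, we
show that $A$ and $\rho$ need not be observed. For generic initial data, the
crime rate $\rho A$ along one arbitrarily short trajectory determines the
three parameters and both fields among all smooth competitors, with no
knowledge of the initial data.
\end{abstract}

\noindent\emph{Key words}: Parameter identification; Crime modeling; Indirect
observations; Unique continuation; Differential elimination

\section{Introduction}

Residential burglaries cluster in space and time, in part because a break-in
raises the risk for the same house and for its neighbors. The model of Short
et al.~\cite{short} expresses this feedback through two parabolic equations,
one for the attractiveness $A$ of the sites and one for the density $\rho$ of
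criminals. To describe a particular city, one has to supply three functions
of position: the diffusivity $\eta$ of the attractiveness, its static part
$\Ast$, and the rate $q$ at which criminals are generated. None of them is
accessible to direct measurement.

Hao, Quaini, and Zhong~\cite[Th.~4.2]{HQZ} proved that observations of $A$
and $\rho$ determine $(\eta,q,\Ast)$, provided that a $3\times3$ matrix built
from four snapshots of $A$ is invertible almost everywhere. Their theorem
leaves two questions open. The first is which trajectories identify the
parameters, since the rank condition is assumed rather than derived from the
dynamics. The second concerns the data. Crime records reflect the crime rate
$R=\rho A$ and not its two factors, and the inverse problem for $R$ is
deferred in \cite{HQZ} to future work.

We address both questions for parameters that are smooth in the interior of
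the domain. Our contributions are as follows. i) \emph{A necessary and
sufficient condition}: A trajectory determines the parameters if and only if
it is not stationary and the set where $\nabla A$ vanishes at all times has
measure zero. Under explicit assumptions on the forcing terms, which hold in
both test cases of \cite{HQZ}, this reduces to the requirement that the
trajectory be nonstationary (Th.~\ref{thm:direct}). ii) \emph{Identifiability
from the crime rate}: The single field $R$ determines $\eta$, $q$, $\Ast$,
$A$, and $\rho$, unless a certain Wronskian of the true trajectory vanishes
at all times on an open set (Th.~\ref{thm:rate}). iii) \emph{Genericity}: For
every choice of smooth parameters, this exception does not occur for generic
initial data (Cor.~\ref{cor:generic}).

We now place these results in the literature. Recovering a diffusion
coefficient from interior values of a solution, with a known source, is a
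classical problem \cite{richter,alessandrini,bonito}. Recent parabolic results
include recovery from one final state under a designed boundary input
\cite{linlin}, and an estimate for a Keller--Segel model that is weighted by
the squared gradient of the observed density \cite{liqiu}. Conditions on the
solution for identifying finitely many constants in fully observed equations
are studied in \cite{salmaniw}. Our first step, Lem.~\ref{lem:transport}, is a
variant of a known argument from this line of work. The new part of
Th.~\ref{thm:direct} is the description of the set on which that argument
gives no information. It combines the poles of the logarithmic sensitivity
with a unique continuation property of the type proved by
Vessella~\cite{vessella}.

For partially observed systems, Carleman estimates have been used to recover
a coefficient from one component \cite{cristofol}. Differential algebra
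provides identifiability tests for PDE models with finitely many constant
parameters \cite{browning,byrne}. We borrow the use of Wronskians from that
theory, and our dimension count is in the spirit of Sontag's~\cite{sontag}.
The obstacle here is that the unknowns are functions, so that every spatial
differentiation introduces new ones. For the crime model, constant parameters
were fitted to simulated crime data in \cite{lloyd}. We know of no earlier
uniqueness theorem for its spatially varying parameters from the crime rate.

Sec.~\ref{sec:pd} fixes the setting. Sec.~\ref{sec:direct} treats direct
observations and Sec.~\ref{sec:rate} treats the crime rate.
Sec.~\ref{sec:concl} states what remains open, and App.~\ref{sec:app} proves
the unique continuation property.

\section{Problem description}\label{sec:pd}

Let $\Om\subset\R^2$ be a bounded, connected Lipschitz domain and let $T>0$.
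As in \cite{HQZ}, we write the model as
\begin{align}
 \partial_tA-\diver(\eta\nabla A)+A-\rho A&=S,\label{eq:A}\\
 \partial_t\rho-\diver(\nabla\rho-2\rho\nabla\log A)+\rho A&=q,\label{eq:rho}
\end{align}
with no-flux boundary conditions. The static forcing is $S=\Leta\Ast$, where
\[
 \ip{\Leta v}{\phi}=\int_\Om v\phi+\eta\nabla v\cdot\nabla\phi\dd\bx,
 \qquad v,\phi\in H^1(\Om).
\]
A triple $(\eta,q,\Ast)\in L^\infty(\Om)\times L^2(\Om)\times H^1(\Om)$ is
\emph{admissible} if $\eta$ is bounded below by a positive constant. In this
case, $\Leta:H^1(\Om)\to H^1(\Om)'$ is an isomorphism. A \emph{trajectory} of
the triple is a pair $A,\rho\in L^2(0,T;H^1(\Om))$, with $A>0$ and with square
integrable flux in \eqref{eq:rho}, that satisfies the weak form of
\eqref{eq:A}--\eqref{eq:rho} for all test functions $\theta(t)\phi(\bx)$,
$\theta\in C_c^\infty(0,T)$, $\phi\in H^1(\Om)$.

We call an admissible triple \emph{smooth} if $\eta,q,\Ast\in C^\infty(\Om)$
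and $S\in L^2(\Om)$. The last requirement expresses the no-flux condition for
$\Ast$. A trajectory is \emph{smooth} if $A$ and $\rho$ are positive and
belong to $C^\infty((0,T)\times\Om)$. No smoothness up to $\partial\Om$ is
required. As in \cite{HQZ}, trajectories are taken as given; see \cite{amann}
for local existence on smooth domains. A trajectory is \emph{stationary} if
$A$ and $\rho$ do not depend on $t$, and \emph{homogeneous} if they do not
depend on $\bx$.

The theorem that we improve reads as follows \cite[Th.~4.2]{HQZ}. Suppose
that two admissible triples share a family of trajectories. Take four
snapshots of the attractiveness in $W^{2,\infty}_{\rm loc}(\Om)$ at which
\eqref{eq:A} holds, and subtract one from the others to get increments
$\delta A_1,\delta A_2,\delta A_3$. If
\begin{equation}\label{eq:rank}
 \operatorname{rank}\bigl(\partial_1\delta A_k,\ \partial_2\delta A_k,\
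 \Delta\delta A_k\bigr)_{k=1,2,3}=3\quad\text{almost everywhere in }\Om,
\end{equation}
then the triples coincide.

\section{Identifiability without a rank condition}\label{sec:direct}

In this section, $A$ and $\rho$ are both observed. We say that a trajectory
\emph{determines} its triple if it is not a trajectory of any other
admissible triple. The competing triple may be nonsmooth.

\subsection{Reduction to the set where the gradient is frozen}

If two triples share a trajectory, the difference $u$ of the diffusivities
satisfies $\diver(u\nabla f)=0$ for every increment $f$ of $A$. A standard
device is to pass from $u$ to $|u|$ and test with $f$; cf.\
\cite{alessandrini} and \cite[Th.~2]{liqiu}. To avoid assumptions at the
boundary, we localize along the level sets of a stream function, a tool
familiar from planar transport theory \cite{bianchini}.

\begin{lemma}\label{lem:transport}
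Let $u\in L^\infty(\Om)$ and $f\in H^1(\Om)\cap W^{2,1}_{\rm loc}(\Om)$. If
$\int_\Om u\nabla f\cdot\nabla\phi\dd\bx=0$ for all $\phi\in H^1(\Om)$, then
$u\nabla f=0$ almost everywhere.
\end{lemma}

\begin{proof}
Let a subscript $\varepsilon$ denote mollification. By the commutator lemma
\cite[Lem.~II.1]{diperna},
$\diver(u_\varepsilon\mathbf b)-\diver(u\mathbf b)_\varepsilon\to0$ in
$L^1_{\rm loc}$ whenever $\mathbf b\in W^{1,1}_{\rm loc}$. Taking
$\mathbf b=\nabla f$, we find that
$\diver(|u_\varepsilon|\nabla f)=\operatorname{sgn}(u_\varepsilon)
\diver(u_\varepsilon\nabla f)\to0$ in $L^1_{\rm loc}(\Om)$. Hence
\begin{equation}\label{eq:abs}
 \int_\Om|u|\nabla f\cdot\nabla\phi\dd\bx=0\qquad\forall\phi\in H_0^1(\Om).
\end{equation}
The extension of $u\nabla f$ by zero is divergence free in $\R^2$, so it
equals $\nabla^\perp\psi$ for some $\psi\in H^1_{\rm loc}(\R^2)$. The function
$\psi$ is constant on each of the finitely many components of
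$\R^2\setminus\overline\Om$. Let $E$ be the set of these constants and put
$g=\min\{1,\operatorname{dist}(\psi,E)\}$. Then $g\in H^1_0(\Om)$, and
$u\nabla f\cdot\nabla g=0$ because $\nabla g$ is parallel to $\nabla\psi$.
The choice $\phi=g\arctan f$ in \eqref{eq:abs} gives
\[
 \int_\Om\frac{g\,|u|\,|\nabla f|^2}{1+f^2}\dd\bx=0.
\]
Thus $u\nabla f=0$ almost everywhere on $\{g>0\}$. On $\{g=0\}$, the function
$\psi$ takes finitely many values, so $\nabla\psi=0$ almost everywhere there.
\end{proof}

Applied to $f=\delta A_1$, the lemma already shows that \eqref{eq:rank} can be
replaced, at the regularity assumed in \cite{HQZ}, by the weaker two-snapshot
condition $\nabla\delta A_1\neq0$ almost everywhere. This is still an
assumption on the solution. To remove it, we associate with a smooth
trajectory the relatively closed sets
\[
 Z=\{\bx\in\Om:\nabla\partial_tA(t,\bx)=0\text{ for all }t\},\qquad
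 Z_0=\{\bx\in\Om:\nabla A(t,\bx)=0\text{ for all }t\}.
\]
Clearly $Z_0\subset Z$.

\begin{proposition}\label{prop:Z}
A smooth trajectory determines its triple if and only if $|Z|=0$.
\end{proposition}

\begin{proof}
Let $(\teta,\tilde q,\tAst)$ have the same trajectory and set $u=\teta-\eta$.
Equation \eqref{eq:rho} gives $\tilde q=q$. If $\theta\in C_c^\infty(0,T)$ has
zero mean, the static forcings drop out when \eqref{eq:A} is tested with
$\theta\phi$. Therefore, Lem.~\ref{lem:transport} applies to
$f=\int_0^T\theta A\dd t$. For every point outside $Z$, some $\theta$ gives
$\nabla f\ne0$ near that point. Hence $u=0$ almost everywhere outside $Z$. If
$|Z|=0$, then $\teta=\eta$, and \eqref{eq:A} gives $\Leta\tAst=\Leta\Ast$,
that is, $\tAst=\Ast$.

Conversely, let $Z'\subset Z$ be compact and of positive measure. Define
\[
 \teta=\eta+\mathbf 1_{Z'},\qquad
 \ip{\tilde S}{\phi}=\ip{S}{\phi}+\int_{Z'}\nabla A\cdot\nabla\phi\dd\bx.
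\]
The functional $\tilde S$ does not depend on $t$, and
$(\teta,q,\mathcal L_{\teta}^{-1}\tilde S)$ is a second admissible triple
with the trajectory $(A,\rho)$.
\end{proof}

\subsection{Rigidity at points of the frozen set}

We need a unique continuation property that allows for unequal diffusivities
and for cross-diffusion. Its proof is in App.~\ref{sec:app}.

\begin{lemma}\label{lem:ucp}
Let $\eta\in C^\infty(\Om)$ be positive, and let
$v,w\in C^\infty((0,T)\times\Om)$ satisfy
\begin{equation}\label{eq:lin}
 \partial_tv-\eta\Delta v=\Lambda_1(v,\nabla v,w),\qquad
 \partial_tw-\Delta w=\Lambda_2(v,\nabla v,\Delta v,w,\nabla w),
\end{equation}
where $\Lambda_1,\Lambda_2$ are linear with coefficients in
$C^\infty((0,T)\times\Om)$. If there is $\bx_0\in\Om$ at which $v(t,\cdot)$
and $w(t,\cdot)$ vanish to infinite order for every $t$, then $v=w=0$.
\end{lemma}

The time derivative of a smooth solution of \eqref{eq:A}--\eqref{eq:rho}
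satisfies a system of the form \eqref{eq:lin}. So does the difference of two
smooth solutions with the same parameters and positive attractiveness.

The next lemma is the main step. At a density point of $Z$, the Taylor series
of $A$ is the sum of a function of time and a series in space. We continue
\eqref{eq:rho} algebraically to the unphysical value $A=0$ and show that its
poles cannot cancel unless the spatial part is zero.

\begin{lemma}\label{lem:rigid}
Consider a smooth, nonstationary trajectory of a smooth triple, and let
$\bx_0\in Z$ be a density point of $Z$. Set $R=\rho A$, $c(t)=A(t,\bx_0)$,
and $d(t)=R(t,\bx_0)$. Then one of the following holds, in the sense of Taylor
series in $\bx$ at $\bx_0$, for all $t\in(0,T)$:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $A=c$, $R=d$, and $q$ and $S$ are constant;
\item $A=c$, $c'=-c$, $R=q=-S$, and $\Delta q=q$.
\end{enumerate}
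In particular, $\bx_0\in Z_0$ and $\nabla(q+S)(\bx_0)=0$.
\end{lemma}

\begin{proof}
We identify smooth functions of $\bx$ with their Taylor series in
$\R[[\bxi]]$, $\bxi=\bx-\bx_0$. A smooth function that vanishes on $Z$ has zero
Taylor series, since otherwise it would have no zeros in a small sector with
vertex $\bx_0$. Applying this to $\nabla\partial_tA(t,\cdot)$, and then
solving \eqref{eq:A} for $R$, we obtain
\begin{equation}\label{eq:split}
 A=c(t)+a,\qquad R=d(t)+b,\qquad c'=d-c+h,
\end{equation}
where $h\in\R$ and $a,b\in\R[[\bxi]]$ are independent of $t$, and $a,b$ have
no constant term. If $c$ were constant, so would be $d$, and
Lem.~\ref{lem:ucp} applied to $(\partial_tA,\partial_t\rho)$ would make the
trajectory stationary. Hence $c$ takes infinitely many values.

Insert $\rho=R/A$ in \eqref{eq:rho} and multiply by $A$. By \eqref{eq:split},
the result is $d'=\Xi(c,d)$, where
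\begin{equation}\label{eq:Xi}
\begin{split}
 \Xi(X,Y)={}&\frac{6(Y+b)|\nabla a|^2}{(X+a)^2}
 +\frac{(Y+b)(Y-X+h-3\Delta a)-4\nabla a\cdot\nabla b}{X+a}\\
 &+\Delta b+(q-Y-b)(X+a).
\end{split}
\end{equation}
Let $\Xi_0\in\R[X,X^{-1},Y]$ be the value of $\Xi$ at $\bxi=0$. Since $d'$ does
not depend on $\bxi$, we have $\Xi(c,d)=\Xi_0(c,d)$.

\emph{Step 1: $a=0$.} Suppose that $a\ne0$. Then $|\nabla a|^2\neq0$ in
$\R[[\bxi]]$, and $a$ is transcendental over $\R$. The polynomial
\[
 \Pi=X^2(X+a)^2(\Xi-\Xi_0)\in\R[[\bxi]][X,Y]
\]
is nonzero, because its coefficient of $Y^2$ is $-aX(X+a)$. Each of its Taylor
coefficients in $\bxi$ is a real polynomial that vanishes at all points
$(c(t),d(t))$. One of these coefficients is nonzero, and it has an irreducible
factor $P\in\R[X,Y]$ that vanishes at infinitely many such points with
distinct abscissas. In particular, $P$ has positive degree in $Y$. Since two
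coprime polynomials in two variables have finitely many common zeros, $P$
divides every Taylor coefficient of $\Pi$, and therefore $\Pi$ itself.

Let $\mathbb K$ be an algebraic closure of the fraction field of $\R[[\bxi]]$.
As $a$ is transcendental, $P(-a,Y)$ is irreducible over $\R(a)$ and has a
simple root $y_0\in\mathbb K$. The formal implicit function theorem gives
$y(s)=y_0+y_1s+\cdots\in\mathbb K[[s]]$ with $P(s-a,y(s))=0$. Consequently,
\[
 \Xi(s-a,y(s))=\Xi_0(s-a,y(s)).
\]
The right-hand side has no pole at $s=0$, because $a\neq0$. On the left-hand
side, the coefficient of $s^{-2}$ gives $y_0=-b$, and the coefficient of
$s^{-1}$ then gives
\begin{equation}\label{eq:residue}
 6y_1|\nabla a|^2=4\nabla a\cdot\nabla b.
\end{equation}
Differentiating $P(-a,-b)=0$ in $\bxi$ and $P(s-a,y(s))=0$ in $s$, we get
$P_X\nabla a+P_Y\nabla b=0$ and $P_X+P_Yy_1=0$ at $(-a,-b)$, where $P_Y\ne0$.
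Thus $\nabla b=y_1\nabla a$, and \eqref{eq:residue} forces $y_1=0$. It follows
that $b=0$ and $P(-a,0)=0$. So $P(X,0)$ is the zero polynomial and $P$ is a
constant multiple of $Y$. This contradicts $d>0$.

\emph{Step 2: the two alternatives.} With $a=0$, we have $R=c'+c-S$ and
\begin{equation}\label{eq:flat}
 d'=(d+b)\,c'/c+\Delta b+(q-d-b)\,c.
\end{equation}
If $b=0$, then $S$ and $q$ are constant, which is (a). Otherwise, take in
\eqref{eq:flat} the coefficient of a monomial that occurs in $b$. This gives
$c'=\beta c^2+\gamma c$ with real constants $\beta,\gamma$, and hence
$d=\beta c^2+(\gamma+1)c-h$. At $\bxi=0$, equation \eqref{eq:flat} becomes
\[
 (2\beta c+\gamma+1)(\beta c^2+\gamma c)
 =\bigl(\beta c^2+(\gamma+1)c-h\bigr)\bigl((\beta-1)c+\gamma\bigr)
 +q(\bx_0)c+\Delta b(0).
\]
This is a polynomial identity in $c$. The coefficients of $c^3$ and $c^2$ give
$\beta(\beta+1)=0$ and $(\beta+1)\gamma=-1$, so $\beta=0$ and $\gamma=-1$.
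Thus $c'=-c$, $R=-S$, and $d'=0$. Now \eqref{eq:flat} reads
$\Delta R-R+(q-R)c=0$. Since $c$ is not constant, (b) follows.
\end{proof}

\begin{theorem}\label{thm:direct}
Let $(A,\rho)$ be a smooth trajectory of a smooth triple $(\eta,q,\Ast)$.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item The trajectory determines the triple if and only if it is not
stationary and $|Z_0|=0$.
\item If $\nabla(q+S)\ne0$ almost everywhere, the trajectory determines the
triple if and only if it is not stationary.
\item If $q$ and $S$ are real analytic in $\Om$, the trajectory determines the
triple if and only if it is neither stationary nor homogeneous.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $Z_0\subset Z$, and $Z=\Om$ for stationary or homogeneous
trajectories. By Prop.~\ref{prop:Z}, all the conditions are necessary. For
sufficiency, suppose that the trajectory is nonstationary and does not
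determine the triple, so that $|Z|>0$. Almost every point of $Z$ is a density
point. By Lem.~\ref{lem:rigid}, both $Z_0$ and $\{\nabla(q+S)=0\}$ have
positive measure. This proves (i) and (ii).

For (iii), fix a density point $\bx_0\in Z$. In case (a) of
Lem.~\ref{lem:rigid}, $q$ and $S$ are constant in $\Om$ by analyticity. Then
$(c,d/c)$ solves \eqref{eq:A}--\eqref{eq:rho} and agrees with $(A,\rho)$ to
infinite order at $\bx_0$. By Lem.~\ref{lem:ucp}, the two solutions are equal,
so the trajectory is homogeneous. In case (b), $q=-S$ and $\Delta q=q$ in
$\Om$. Then $(c,q/c)$ solves \eqref{eq:A}--\eqref{eq:rho} pointwise, and it
equals $(A,\rho)$ for the same reason. Hence $q\in H^1(\Om)$, and the weak
form of \eqref{eq:rho} becomes
$\int_\Om q\phi+\nabla q\cdot\nabla\phi\dd\bx=0$ for all $\phi\in H^1(\Om)$.
This gives $q=0$, which contradicts $\rho>0$.
\end{proof}

\begin{remark}
The theorem applies on every observation window, however short or late. In
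both test cases of \cite{HQZ}, the square and Chicago, $q$ and $S$ are
analytic and $q$ is not constant, so there are no homogeneous trajectories.
At the PDE level, every smooth nonstationary trajectory of those problems
therefore determines all three parameters.
\end{remark}

\section{Identifiability from the crime rate}\label{sec:rate}

We now observe only $R=\rho A$. A competitor consists of a second triple
together with its own trajectory, whose initial values may also differ. The
problem is nonlinear in the unknowns, and even $q$ can no longer be read off
from \eqref{eq:rho}. We will show that, at a fixed point in space, the
discrepancy between the two trajectories obeys a system of at most six
ordinary differential equations with one constraint. Time derivatives of a
nontrivial constraint then impose more conditions than six unknowns can meet.

\subsection{A Wronskian condition}

Put $\ell=\log A$, $\nu=\log\rho$, and $U=(\ell,\nu)^\top$. For a smooth
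trajectory, the model reads
\begin{align}
 \partial_t\ell&=\eta\Delta\ell+\eta|\nabla\ell|^2+\nabla\eta\cdot\nabla\ell
 -1+\rho+S/A,\label{eq:ell}\\
 \partial_t\nu&=\Delta(\nu-2\ell)+\nabla\nu\cdot\nabla(\nu-2\ell)-A+q/\rho.
 \label{eq:nu}
\end{align}
Let $J^k$ be the list consisting of $A$, $\rho$, and the spatial derivatives
$\partial^\alpha\ell$, $\partial^\alpha\nu$ with $1\le|\alpha|\le k$. It has
$(k+1)(k+2)$ entries. For $K\ge1$, let $m_1,\dots,m_M$ be all the monomials of
degree at most $K$ in the $342$ entries of $J^{17}(t,\bx)$, and define
\[
 \mathsf W_K(t,\bx)=\det\bigl(\partial_t^{\,i-1}m_j(t,\bx)\bigr)_{i,j=1}^M.
\]
If $\mathsf W_K(t_0,\bx_0)\neq0$, no nonzero polynomial of degree at most $K$
vanishes on the curve $t\mapsto J^{17}(t,\bx_0)$ near $t_0$. This is a
nonlinear counterpart of \eqref{eq:rank}, which says that four values of
$(\nabla A,\Delta A)$ do not lie in a plane.

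We use the following notation on a box $O=I\times B$, with $I$ an open
interval and $B$ an open disk. Given a list $X$ of smooth functions on $O$, we
write $f=\Rat(X)$ if every component of $f$ equals $P(\bx,X)/Q(\bx,X)$ on $O$.
Here $P$ and $Q$ are polynomials in $X$, their coefficients are smooth
functions of $\bx$ alone, and $Q(\bx,X)$ does not vanish on $O$. Under
arithmetic operations, substitutions, and differentiations, the degrees of
the new expressions are bounded in terms of those of the old ones. For
instance, \eqref{eq:ell}--\eqref{eq:nu} give
\begin{equation}\label{eq:prolong}
 \partial_t\partial^\alpha U=\mathsf D\,\Delta\partial^\alpha U
 +\Rat(J^{|\alpha|+1}),\qquad
 \mathsf D=\begin{pmatrix}\eta&0\\-2&1\end{pmatrix},
\end{equation}
with only powers of $A$ and $\rho$ in the denominators. The \emph{symbol} of a
linear form $\sum_{|\alpha|=r}\bc_\alpha\cdot\partial^\alpha U$ is the vector
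polynomial $\sum_{|\alpha|=r}\bc_\alpha\bxi^\alpha$. Replacing $U$ by
$\mathsf D\Delta U$, with $\mathsf D$ frozen, multiplies the symbol by
$|\bxi|^2\mathsf D^\top$. As $\mathsf D$ is invertible, a nonzero form remains
nonzero.

The first lemma shows that the dynamics never force $\mathsf W_K$ to vanish.
The argument parallels \cite[Lems.~1 and~3]{byrne}, where spatial derivatives
are used.

\begin{lemma}\label{lem:wronskian}
For every $K$, there is an integer $k$ with the following property. For every
smooth triple and every $\bx_0\in\Om$, there is a nonzero rational function
$w_{\bx_0}$, with a power of $A\rho$ as denominator, such that
$\mathsf W_K(t,\bx_0)=w_{\bx_0}(J^k(t,\bx_0))$ for all smooth trajectories.
\end{lemma}

\begin{proof}
Regard the entries of $J^0,J^1,\dots$ as independent variables, and let
$\mathbb F$ be the field of real rational functions in them. Formula
\eqref{eq:prolong}, with its coefficients evaluated at $\bx_0$, defines a
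derivation $\delta$ of $\mathbb F$ that acts as $\partial_t$ along
trajectories. Let $w_{\bx_0}$ be the Wronskian of $m_1,\dots,m_M$ with respect
to $\delta$. It involves only $J^k$ with $k=17+2(M-1)$.

Let $f\in\mathbb F\setminus\R$, and let $r$ be the highest order of a variable
on which $f$ depends. Up to a function of $J^{r+1}$, the element $\delta f$
equals
\[
 \sum_{|\alpha|=r}\frac{\partial f}{\partial(\partial^\alpha U)}\cdot
 \mathsf D\,\Delta\partial^\alpha U,
\]
which is a nonzero linear form in the variables of order $r+2$. Thus
$\delta f\ne0$, and the field of constants of $\delta$ is $\R$. In a
differential field, a Wronskian vanishes if and only if its entries are
linearly dependent over the constants \cite[Th.~3.7]{kaplansky}. Distinct
monomials are independent over $\R$, so $w_{\bx_0}\neq0$.
\end{proof}

The second lemma carries out the dimension count.

\begin{lemma}\label{lem:count}
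For every $p$, there is $K=K(p)$ with the following property. Consider a
smooth trajectory of a smooth triple, with $\mathsf W_K\neq0$ everywhere on a
box $O$. Let $1\le r\le5$, and let $Y$ be a list of at most six smooth
functions on $O$ such that
\begin{equation}\label{eq:constraint}
 \partial_tY=\Rat(Y,J^{r+1}),\qquad
 \sum_{|\alpha|=r}\bc_\alpha\cdot\partial^\alpha U=\Rat(Y,J^{r-1}),\qquad
 \bc_\alpha=\Rat(Y,J^{r-1}),
\end{equation}
with all degrees at most $p$. Then all the $\bc_\alpha$ vanish on $O$.
\end{lemma}

\begin{proof}
We may assume that $Y$ has six entries. Differentiate the second relation $j$
times in $t$, using the first relation and \eqref{eq:prolong}. By induction,
\begin{equation}\label{eq:tower}
 \sum_{|\alpha|=r}\bc_\alpha\cdot\mathsf D^j\Delta^j\partial^\alpha U
 =\Rat(Y,J^{r+2j-1}),\qquad j=0,\dots,6.
\end{equation}
Suppose that some $\bc_\alpha$ is nonzero at $(t_0,\bx_0)\in O$. At this point,
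the left-hand side of \eqref{eq:tower} is a nonzero linear form in the
derivatives of order $r+2j\le17$. For $\bx=\bx_0$ and $t$ near $t_0$, we can
solve for one of these derivatives. Doing so for $j=0,\dots,6$ in turn, we
express seven entries of $J^{17}$ rationally through $Y$ and the other $335$
entries. Therefore,
\[
 J^{17}(t,\bx_0)=\frac{\mathbf P(X(t))}{P_0(X(t))},\qquad X(t)\in\R^{341},
 \qquad P_0(X(t))\neq0,
\]
where $P_0$ and the $342$ components of $\mathbf P$ are real polynomials of
degree at most some $e=e(p)$.

The linear map $Q\mapsto P_0^K\,Q(\mathbf P/P_0)$ takes polynomials of degree
at most $K$ in $342$ variables to polynomials of degree at most $eK$ in $341$
variables. Choose $K$ so large that
\[
 \binom{K+342}{342}>\binom{eK+341}{341}.
\]
Then some $Q\ne0$ lies in the kernel, and $Q(J^{17}(t,\bx_0))=0$ for $t$ near
$t_0$. This contradicts $\mathsf W_K(t_0,\bx_0)\ne0$.
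\end{proof}

\subsection{Two trajectories with the same crime rate}

Let $(A,\rho)$ and $(\tilde A,\tilde\rho)$ be smooth trajectories of two smooth
triples, with $\tilde\rho\tilde A=\rho A$ on a box $O$. Write
\[
 \tilde A=yA,\qquad\tilde\rho=\rho/y,\qquad z=\log y,\qquad u=\teta-\eta.
\]
Set $Y^1=(y,\nabla z)$ and $Y^2=(y,\nabla z,\nabla^2z)$, where $\nabla^2z$ is
the Hessian. The list $Y^2$ has six entries. Subtracting the two versions of
\eqref{eq:nu}, and then those of \eqref{eq:ell}, gives
\begin{equation}\label{eq:z}
 L_1z=F,\qquad L_2z=u\Delta\ell+G,\qquad\text{where}\quad
 L_1=\partial_t-3\Delta,\quad L_2=\partial_t-\teta\Delta,
\end{equation}
and
\begin{align*}
 F&=-3|\nabla z|^2+(4\nabla\nu-2\nabla\ell)\cdot\nabla z+F_0,\\
 G&=\teta|\nabla z|^2+(2\teta\nabla\ell+\nabla\teta)\cdot\nabla z
   +u|\nabla\ell|^2+\nabla u\cdot\nabla\ell+G_0,\\
 F_0&=(y-1)A-\frac{y\tilde q-q}{\rho},\qquad
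 G_0=\Bigl(\frac1y-1\Bigr)\rho+\frac{\tilde S/y-S}{A}.
\end{align*}
Thus the single function $z$ solves two parabolic equations. Their difference
is
\begin{equation}\label{eq:elliptic}
 (3-\teta)\Delta z=u\Delta\ell+G-F.
\end{equation}
The next lemma computes their compatibility condition.

\begin{lemma}\label{lem:compat}
Suppose that $\teta-3$ vanishes either identically or nowhere on $O$. Then
\begin{equation}\label{eq:compat}
 12\teta\,|\mathsf M|^2+(3-\eta)u\,\Delta^2\ell+\ba\cdot\nabla\Delta\ell
 +4(1-\teta)\nabla z\cdot\nabla\Delta\nu=\Rat(Y^1,J^2),
\end{equation}
where $\mathsf M=\nabla^2z-\Rat(Y^1,J^2)$ is a symmetric matrix,
$|\mathsf M|$ is its Frobenius norm, and $\ba=\Rat(Y^1,J^1)$. Moreover,
\begin{equation}\label{eq:special}
 \ba=-4\nabla z\ \text{ if }\eta\equiv\teta\equiv1,\qquad
 \ba=16\nabla\ell-8\nabla\nu\ \text{ if }\eta\equiv3,\ \teta\equiv1.
\end{equation}
\end{lemma}

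\begin{proof}
Write $\simeq$ for equality up to terms that are affine in $\nabla^2z$ with
coefficients $\Rat(Y^1,J^2)$. By \eqref{eq:z} and its gradient,
\[
 L_1z\simeq L_2z\simeq0,\qquad L_1\nabla z\simeq0,\qquad
 L_2\nabla z\simeq u\nabla\Delta\ell.
\]
By \eqref{eq:prolong}, $L_1U\simeq L_2U\simeq0$ and
\[
 L_1\nabla\ell\simeq(\eta-3)\nabla\Delta\ell,\qquad
 L_2\nabla\ell\simeq-u\nabla\Delta\ell,\qquad
 L_2\nabla\nu\simeq(1-\teta)\nabla\Delta\nu-2\nabla\Delta\ell.
\]
We apply the chain rule. Terms quadratic in $\nabla^2z$ arise only from
$\Delta|\nabla z|^2=2|\nabla^2z|^2+2\nabla z\cdot\nabla\Delta z$, and we find
\begin{align*}
 L_2F\simeq{}&6\teta|\nabla^2z|^2
  +\bigl[u(4\nabla\nu-2\nabla\ell-6\nabla z)+(2u-8)\nabla z\bigr]
   \cdot\nabla\Delta\ell\\
  &+4(1-\teta)\nabla z\cdot\nabla\Delta\nu,\\
 L_1G\simeq{}&-6\teta|\nabla^2z|^2
  +(\eta-3)(2\teta\nabla z+2u\nabla\ell+\nabla u)\cdot\nabla\Delta\ell,\\
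 L_1(u\Delta\ell)\simeq{}&(\eta-3)u\,\Delta^2\ell
  +(3u\nabla\eta+2\eta u\nabla\ell-6\nabla u)\cdot\nabla\Delta\ell.
\end{align*}
On the other hand, \eqref{eq:z} gives
\[
 L_2F-L_1G-L_1(u\Delta\ell)=(L_2L_1-L_1L_2)z
 =-6\nabla\teta\cdot\nabla\Delta z-3\Delta\teta\,\Delta z.
\]
The right-hand side is zero if $\teta$ is constant. If $\teta-3$ has no zeros,
it is $\simeq-6u(3-\teta)^{-1}\nabla\teta\cdot\nabla\Delta\ell$ by
\eqref{eq:elliptic}. Completing the square in $\nabla^2z$ yields
\eqref{eq:compat}. For constant $\eta$ and $\teta$,
\[
 \ba=u(4\nabla\nu-2\nabla\ell-4\nabla z)-8\nabla z
 +2(3-\eta)(\teta\nabla z+u\nabla\ell)-2\eta u\nabla\ell,
\]
which gives \eqref{eq:special}.
\end{proof}

The coefficient $12\teta$ in \eqref{eq:compat} never vanishes. This is what
allows us to close a system of ordinary differential equations for $Y^2$.

\begin{theorem}\label{thm:rate}
There is an absolute constant $K$ with the following property. Let $(A,\rho)$
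and $(\tilde A,\tilde\rho)$ be smooth trajectories of smooth triples
$(\eta,q,\Ast)$ and $(\teta,\tilde q,\tAst)$, and let $\mathsf W_K$ be the
Wronskian of the first trajectory.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\tilde\rho\tilde A=\rho A$ and $\mathsf W_K\neq0$ on an open set
$\mathcal O\subset(0,T)\times\Om$, then
\begin{equation}\label{eq:same}
 \tilde A=A,\qquad\tilde\rho=\rho,\qquad\teta=\eta,\qquad\tilde q=q,\qquad
 \tilde S=S\qquad\text{on }\mathcal O.
\end{equation}
\item Suppose that $\tilde\rho\tilde A=\rho A$ on $(0,T)\times\Om$ and that
\begin{equation}\label{eq:dense}
 \{\bx\in\Om:\mathsf W_K(t,\bx)\ne0\text{ for some }t\in(0,T)\}
 \quad\text{is dense in }\Om.
\end{equation}
Then the two triples coincide, and so do the two trajectories.
\end{enumerate}
\end{theorem}

\begin{proof}
We will apply Lem.~\ref{lem:count} to finitely many relations. Each is
obtained from \eqref{eq:ell}, \eqref{eq:nu}, and \eqref{eq:z} by a fixed
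sequence of operations, so all degrees are bounded by an absolute constant
$p$. We take $K=K(p)$.

By continuity, (i) follows if every box $O\subset\mathcal O$ contains a
smaller box on which the equalities \eqref{eq:same} hold. We may therefore
shrink $O$ finitely many times. In particular, we may assume that any given
continuous function vanishes either identically or nowhere on $O$. We do so
for $\teta-3$ and $(3-\eta)u$, and in each case distinction below.

Let $r=4$ if $(3-\eta)u\neq0$ on $O$, and $r=3$ otherwise. Keeping on the left
only the derivatives of $U$ of order $r$, we rewrite \eqref{eq:compat} as
\begin{equation}\label{eq:C}
 12\teta\,|\mathsf M|^2+\sum_{|\alpha|=r}\bc_\alpha\cdot\partial^\alpha U
 =\Rat(Y^1,J^{r-1}),\qquad\bc_\alpha=\Rat(Y^1,J^1).
\end{equation}
Its spatial derivatives are
\begin{equation}\label{eq:dC}
 24\teta\,\mathsf M:\nabla^2\partial_iz
 +\sum_{|\alpha|=r}\bc_\alpha\cdot\partial_i\partial^\alpha U=\Rat(Y^2,J^r),
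 \qquad i=1,2.
\end{equation}

\emph{Step 1: after shrinking $O$, all the $\bc_\alpha$ vanish.} Since
$\mathsf M=\Rat(Y^2,J^2)$, relation \eqref{eq:C} has the form required in
Lem.~\ref{lem:count} with $Y=Y^2$. So the claim follows whenever
\begin{equation}\label{eq:ode}
 \partial_tY^2=\Rat(Y^2,J^{r+1}).
\end{equation}
A sufficient condition for \eqref{eq:ode} is
\begin{equation}\label{eq:hessian}
 \nabla^2z=\Rat(Y^1,J^{r-1}).
\end{equation}
Indeed, we then have $\partial_tz=3\Delta z+F=\Rat(Y^1,J^{r-1})$, and we can
differentiate twice in space, substituting \eqref{eq:hessian} each time.

\emph{Case $\teta\neq3$.} By \eqref{eq:elliptic} and \eqref{eq:z},
\begin{equation}\label{eq:both}
 \Delta z=\Rat(Y^1,J^2),\qquad\partial_tz=\Rat(Y^1,J^2).
\end{equation}
If the trace-free part of $\mathsf M$ vanishes on $O$, the first relation
gives \eqref{eq:hessian}. Otherwise, we may assume that $\mathsf M$ has
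distinct eigenvalues everywhere on $O$. By \eqref{eq:both} and \eqref{eq:dC},
the four quantities $\Delta\partial_iz$ and $\mathsf M:\nabla^2\partial_iz$,
$i=1,2$, are of the form $\Rat(Y^2,J^{r+1})$. This is a nonsingular linear
system for the four third derivatives of $z$: at each point, in an orthonormal
eigenbasis of $\mathsf M$, it determines $\partial_1^2\partial_iz$ and
$\partial_2^2\partial_iz$ for $i=1,2$. Cramer's rule, applied in the original
coordinates, gives $\nabla^3z=\Rat(Y^2,J^{r+1})$. Differentiating the second
relation in \eqref{eq:both} twice in space now gives \eqref{eq:ode}, because
$r+1\geq4$.

\emph{Case $\teta\equiv3$.} Here $(3-\eta)u=u^2$, so $u\equiv0$ when $r=3$.
For either value of $r$, equation \eqref{eq:elliptic} is thus a relation
between $Y^1$ and $J^{r-2}$ alone. The derivative of its right-hand side with
respect to $\nabla z$ is
\[
 \bv=12\nabla z+8\nabla\ell-4\nabla\nu.
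\]
Differentiating \eqref{eq:elliptic} once and twice in space, we get
\begin{equation}\label{eq:along}
 (\nabla^2z)\,\bv=\Rat(Y^1,J^{r-1}),\qquad
 (\bv\cdot\nabla)\nabla^2z=\Rat(Y^2,J^r).
\end{equation}
If $\bv\equiv0$, then differentiating $\bv$ gives \eqref{eq:hessian}. So
assume that $\bv\neq0$ on $O$, and put $\mu=\bv^\perp\cdot\mathsf M\bv^\perp$.
If $\mu\equiv0$, then $\bv^\perp\cdot(\nabla^2z)\bv^\perp=\Rat(Y^1,J^2)$.
Together with the first relation in \eqref{eq:along}, this again gives
\eqref{eq:hessian}.

It remains to consider $\mu\neq0$ on $O$. In the frame $(\bv,\bv^\perp)$, the
second relation in \eqref{eq:along} gives all components of $\nabla^3z$ except
$\nabla^3z[\bv^\perp,\bv^\perp,\bv^\perp]$. In the component of \eqref{eq:dC}
along $\bv^\perp$, this last one has the nonzero coefficient
$24\teta\mu|\bv|^{-4}$. Hence $\nabla^3z=\Rat(Y^2,J^{r+1})$ and, after one more
differentiation, $\nabla^4z=\Rat(Y^2,J^{r+2})$. The equation $L_1z=F$ then
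gives
\[
 \partial_tY^2=\Rat(Y^2,J^{r+2}).
\]
This is one order worse than \eqref{eq:ode}, but we also have a constraint of
one order higher. By \eqref{eq:along}, the component of \eqref{eq:dC} along
$\bv$ reads
\[
 \sum_{|\alpha|=r}\bc_\alpha\cdot(\bv\cdot\nabla)\partial^\alpha U
 =\Rat(Y^2,J^r).
\]
Lem.~\ref{lem:count}, with $r+1\le5$ in place of $r$, shows that the symbol
$(\bv\cdot\bxi)\sum\bc_\alpha\bxi^\alpha$ is zero. Since $\bv\neq0$, all the
$\bc_\alpha$ vanish.

\emph{Step 2: after shrinking $O$, $\nabla z=0$.} Step~1 excludes $r=4$. Thus,
on $O$,
\[
 (3-\eta)u=0,\qquad\ba=0,\qquad(1-\teta)\nabla z=0.
\]
Suppose that $\nabla z\neq0$ on $O$. Then $\teta\equiv1$, and the first
identity gives $\eta\equiv1$ or $\eta\equiv3$. By \eqref{eq:special}, the
first option gives $\nabla z=0$. The second gives
$\partial_1\nu=2\partial_1\ell$ on $O$, which contradicts $\mathsf W_K\ne0$.
Hence $\nabla z\equiv0$.

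\emph{Step 3: conclusion of \textup{(i)}.} Now $y$ depends only on $t$, and
$\partial_ty=yF_0=\Rat(y,J^0)$. Equation \eqref{eq:elliptic} becomes
$u\Delta\ell=\Rat(y,J^1)$. Lem.~\ref{lem:count}, with $Y=y$ and $r=2$, gives
$u\equiv0$. What is left of \eqref{eq:elliptic} is $H(\bx,y,A,\rho)=0$, where
$H=F_0-G_0$. Its derivative in $x_1$ is
\[
 AH_A\,\partial_1\ell+\rho H_\rho\,\partial_1\nu=-H_{x_1}.
\]
Lem.~\ref{lem:count} with $r=1$ gives $AH_A=0$ on $O$. We repeat this argument
with $AH_A$ in place of $H$. The two resulting identities are
\[
 (y-1)A+\frac{\tilde S/y-S}{A}=0,\qquad(y-1)A-\frac{\tilde S/y-S}{A}=0.
\]
Thus $y=1$ and $\tilde S=S$, and $H=0$ gives $\tilde q=q$. This proves (i).

\emph{Step 4: proof of \textup{(ii)}.} By (i), \eqref{eq:dense}, and
continuity, $\teta=\eta$, $\tilde q=q$, and $\tilde S=S$ in $\Om$. Since
$\Leta$ is injective, $\tAst=\Ast$. As the crime rates agree, $v=\tilde A-A$
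is a weak solution of $\partial_tv+\Leta v=0$. The spectral theorem shows that
$t\mapsto v(t)\in L^2(\Om)$ is analytic on $(0,T)$. By (i), $v$ vanishes on
some box $I\times B$, and hence on $(0,T)\times B$. Lem.~\ref{lem:ucp}, with
$w=0$, gives $\tilde A=A$ everywhere. Therefore $\tilde\rho=\rho$ as well.
\end{proof}

\subsection{Generic initial data}

Some condition is needed in Th.~\ref{thm:rate}: for constant positive $q$ and
$\Ast$, the homogeneous equilibrium is a trajectory for every $\eta$.
Condition \eqref{eq:dense} concerns only the true trajectory, and it can be
checked on the initial values. Let $K$ be as in Th.~\ref{thm:rate}, and let
$k$ be the corresponding integer from Lem.~\ref{lem:wronskian}.

\begin{corollary}\label{cor:generic}
For every smooth triple, there is a dense $G_\delta$ set
$\mathcal G\subset C^\infty(\overline\Om)^2$ with the following property. If a
smooth trajectory extends smoothly to $[0,T)\times\Om$, with initial values
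such that $(\log A_0,\log\rho_0)\in\mathcal G$, then its crime rate on
$(0,T)\times\Om$ determines the triple and the trajectory among all smooth
ones. This holds however small $T$ is. Moreover, $\mathcal G$ has probability
one under every Borel law of the initial data for which $J^k(0,\bx)$ has a
density at each $\bx\in\Om$.
\end{corollary}

\begin{proof}
Choose a dense sequence $(\bx_j)$ in $\Om$, and let $\mathcal G$ be the set of
data with $w_{\bx_j}(J^k(0,\bx_j))\neq0$ for all $j$. By
Lem.~\ref{lem:wronskian}, the zero set of $w_{\bx_j}$ in $\{A>0,\ \rho>0\}$ is
relatively closed and has Lebesgue measure zero. The map from the data to
$J^k(0,\bx_j)$ is continuous and open. Hence each of the countably many
conditions defines an open dense set of probability one. For data in
$\mathcal G$, continuity gives $\mathsf W_K(t,\bx_j)\neq0$ for all
sufficiently small $t>0$, depending on $j$. So \eqref{eq:dense} holds.
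\end{proof}

\begin{remark}
The probabilistic hypothesis holds if $(\log A_0,\log\rho_0)$ is a fixed
smooth pair plus a pair of trigonometric polynomials of degree at least $k$ in
each variable, all of whose coefficients are independent nondegenerate
Gaussians. Indeed, such polynomials realize every Taylor polynomial of order
$k$ at a given point.
\end{remark}

\section{Conclusions}\label{sec:concl}

For smooth parameters, the rank condition of \cite{HQZ} is not needed for
identifiability. One trajectory of $(A,\rho)$ determines $\eta$, $q$, and
$\Ast$ unless it is stationary or $\nabla A$ vanishes at all times on a set of
positive measure. For a nonstationary trajectory, the latter can happen only
if $\nabla(q+S)$ also vanishes on a set of positive measure. For generic
initial data, the crime rate alone determines the three parameters and both
unobserved fields.

These are uniqueness results for exact data, and we have not proved stability
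estimates. In Th.~\ref{thm:rate}, the competing parameters are smooth, and we
do not claim that \eqref{eq:dense} is necessary. The degree $K$ produced by the
proof is also far too large for $\mathsf W_K$ to serve as a numerical
diagnostic. A complete description of the exceptional trajectories for the
crime rate, comparable to Th.~\ref{thm:direct}, remains open.

\appendix
\section{Unique continuation}\label{sec:app}

For one equation, Lem.~\ref{lem:ucp} is due to Vessella~\cite{vessella}. We
follow the same strategy, a Carleman estimate with a time-independent singular
weight and a rapidly decaying cutoff in time. We give the details because one
weight has to serve two different diffusivities.

\begin{proof}[Proof of Lem.~\ref{lem:ucp}]
Put $V=(v,\partial_1v,\partial_2v,w)$. By \eqref{eq:lin} and the gradient of
its first equation, on compact sets we have
\begin{equation}\label{eq:diag}
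 |\Delta V_j-p_j\partial_tV_j|\le C(|V|+|\nabla V|),\qquad p_j\in\{1/\eta,1\}.
\end{equation}
Fix $0<t_1<t_2<T$. The set of points at which $V(t,\cdot)$ vanishes to
infinite order for all $t\in[t_1,t_2]$ is nonempty and closed in $\Om$. Since
$\Om$ is connected, it suffices to show that $V$ vanishes for $t\in(t_1,t_2)$
in a neighborhood of any such point $\bx_0$.

\emph{The Carleman estimate.} Write $\bx=\bx_0+e^{-s}(\cos\omega,\sin\omega)$
and $\nabla'=(\partial_s,\partial_\omega)$. Then
\[
 P_j:=e^{-2s}(\Delta-p_j\partial_t)=\partial_s^2+\partial_\omega^2-m\partial_t,
 \qquad m=e^{-2s}p_j.
\]
The function $m$ is independent of $t$, and $m_s=(-2+O(e^{-s}))m$,
$m_\omega=O(e^{-s})m$. Let $\varphi(s)=s+e^{-s}$, and take norms and inner
products in $L^2(\mathrm dt\dd s\dd\omega)$. We claim that, for $s_0$ and
$\tau$ large and $f$ smooth with compact support in $\{s>s_0\}$,
\begin{equation}\label{eq:carleman}
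 \tau^3\norm{e^{\tau\varphi-s/2}f}^2+\tau\norm{e^{\tau\varphi-s/2}\nabla'f}^2
 \le C\norm{e^{\tau\varphi}P_jf}^2.
\end{equation}
With $g=e^{\tau\varphi}f$, we have $e^{\tau\varphi}P_jf=P_+g+P_-g$, where
\[
 P_+g=g_{ss}+g_{\omega\omega}+\tau^2\varphi'^2g,\qquad
 P_-g=Bg-mg_t,\qquad Bg=-2\tau\varphi'g_s-\tau\varphi''g.
\]
Let
$\mathcal E=\norm{P_+g}^2+\norm{P_-g}^2+\tau\norm{g_s}^2+\tau^3\norm{e^{-s/2}g}^2$.
Testing $P_+g$ with $e^{-s}g$, and using $mg_t=Bg-P_-g$, we obtain
\begin{equation}\label{eq:aux}
 \tau\norm{e^{-s/2}\nabla'g}^2\le C\mathcal E,\qquad
 \norm{mg_t}^2\le C\tau\mathcal E.
\end{equation}
Integration by parts gives
\begin{align*}
 (P_+g,Bg)&=2\tau\int e^{-s}g_s^2
   +\int\Bigl(2\tau^3\varphi'^2-\frac\tau2\Bigr)e^{-s}g^2,\\
 (P_+g,-mg_t)&=\int(m_sg_s+m_\omega g_\omega)g_t
   =-2(Bg-P_-g,g_s)+\mathcal E'\\
 &=4\tau\int\varphi'g_s^2+\tau\int e^{-s}g^2+2(P_-g,g_s)+\mathcal E',
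\end{align*}
where, by \eqref{eq:aux},
$|\mathcal E'|\le C\norm{e^{-s}\nabla'g}\,\norm{mg_t}\le Ce^{-s_0/2}\mathcal E$.
For large $s_0$ and $\tau$, these identities give
$\norm{P_+g+P_-g}^2\ge\mathcal E/4$. Together with \eqref{eq:aux}, this proves
\eqref{eq:carleman}. By a cutoff at $s=\infty$, the estimate extends to
functions that decay, with their derivatives, faster than every exponential
as $s\to\infty$.

\emph{Application.} Let $\theta(t)=((t-t_1)(t_2-t))^{-2}$, and let
$\chi=e^{-\theta}$ on $(t_1,t_2)$ and $\chi=0$ elsewhere. Then
$|\chi'|\le C\theta^{3/2}\chi$. For $s_1>s_0$, let $\zeta(s)$ be smooth, equal
to $0$ for $s\le s_1$ and to $1$ for $s\ge s_1+1$. Because $V$ vanishes to
infinite order at $\bx_0$, we can apply \eqref{eq:carleman} to the components
$f_j$ of $f=\chi\zeta V$. By \eqref{eq:diag},
\[
 |P_jf_j|\le Ce^{-s}(|f|+|\nabla'f|)+Ce^{-2s}\theta^{3/2}|f|
 +C_{s_1}\chi\,\mathbf 1_{[s_1,s_1+1]}(s),
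\]
with $C$ independent of $s_1$. After summing over $j$, the first term is
absorbed by the left-hand side of \eqref{eq:carleman} for large $\tau$. Where
$\theta\le2\tau\varphi$, the second term is at most
$C\tau^{3/2}\varphi^{3/2}e^{-2s}|f|$, and it is absorbed once $s_1$ is fixed
large enough. Where $\theta>2\tau\varphi$, we have
$e^{\tau\varphi}\theta^{3/2}\chi\le\theta^{3/2}e^{-\theta/2}\le C$, so its
contribution is bounded independently of $\tau$. We conclude that
\[
 \tau^3\norm{e^{\tau\varphi-s/2}f}^2\le C_{s_1}e^{2\tau\varphi(s_1+1)}.
\]
Since $\varphi$ is increasing, letting $\tau\to\infty$ gives $V=0$ for
$t\in(t_1,t_2)$ and $s>s_1+1$.
\end{proof}

\end{document}
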